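\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}
\newtheorem*{remark}{Remark}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dg}{\mathfrak d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cut}{cut}

\title{Ansatz-Free Learning of Lindbladians from a Single Evolution Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
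The coherent and dissipative errors of a Markovian quantum device are encoded in
its Lindbladian. Ivashkov, Romanov, Gong, Gu, Hu, and Yelin proved that a
Lindbladian with $M$ unknown Pauli terms of arbitrary weight can be learned to
accuracy $\varepsilon$ from $\tO(M^5/\varepsilon^4)$ experiments with product
inputs and single-qubit Pauli measurements. We give a short, self-contained proof
of this theorem. We estimate the large Pauli coefficients of the evolution
channel at one fixed time and then compute its logarithm, which is stable in the
entrywise norm. The argument uses no derivative estimation and treats Hamiltonian
and dissipative terms together. It also lowers the number of experiments to
$\tO(M^4/\varepsilon^4)$, needs no lower bound on the nonzero coefficients, and
runs every experiment for time $1/(10M)$, whatever the accuracy.
\end{abstract}

\section{Introduction}

To calibrate a quantum device, or to adapt an error-correcting code to it, one
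has to know which interactions and noise processes are present. For Markovian
dynamics on $n$ qubits, this information is carried by the
generator~\cite{GKS,Lindblad}
\begin{equation}\label{eq:L}
 \cL(\rho)=-i\sum_{P\ne I}h_P[P,\rho]
 +\sum_{P,Q\ne I}a_{PQ}\Bigl(P\rho Q-\tfrac12\{QP,\rho\}\Bigr).
\end{equation}
Here $P,Q$ range over the Pauli strings $\cP_n=\{I,X,Y,Z\}^{\otimes n}$, the
$h_P$ are real, and the matrix $a$ is positive semidefinite. Full tomography of
$\cL$ has exponential cost. Efficient protocols exist for local
generators~\cite{SF,Arad,Mobus,LTW,Song}, but they do not cover unknown terms of
large weight.

Ivashkov \emph{et al.}~\cite{IRG} showed that sparsity can replace locality, even
if one may only prepare product states, let them evolve undisturbed, and measure
single qubits. Their proof finds the dissipator from first derivatives of the
Pauli error rates, and the Hamiltonian from a sign analysis of the second
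derivatives. The rates come from population recovery~\cite{FO}, and the
derivatives from Chebyshev interpolation. Each coefficient is then isolated using
witness qubits and a family of probes built to cancel the competing terms.

Several later works also avoid locality. Sinha~\cite{Sinha} uses Bell sampling,
and Romanov \emph{et al.}~\cite{RIG} use error correction. Chen and Yu~\cite{CY}
reach the nearly optimal count $\tO(\Lambda^2/\varepsilon^2)$ for generators of
strength $\Lambda$, but need entangled stabilizer inputs and Clifford
measurements. Zhou and Gong~\cite{ZG} keep the product-state model and use
$\tO(\Lambda^2M_0^2/\varepsilon^4)$ experiments, where $M_0$ can be quadratic in
the number of terms. Their protocol has two support searches and two coefficient
estimators, and its first stage evolves for a time proportional to
$\varepsilon^2$.

Much of the work in Refs.~\cite{IRG,ZG} comes from identifying the terms of $\cL$
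through the short-time behavior of a signal, where coherent and dissipative terms
enter at different orders and interfere. We instead learn the channel
$e^{\tau\cL}$ entry by entry, by a method that works for every channel, and then
take its logarithm on a classical computer. The key observation is that composing
superoperators is a convolution of their Pauli coefficients, up to phases. An
$\ell_1$ bound on $\tau\cL$ therefore keeps entrywise errors from growing along
the logarithmic series, and small entries can be discarded at every step.

The tools we use to learn the channel are known, and we reprove them in a few
lines. The Pauli average in Lemma~\ref{lem:probe} appears, in various forms, in
Refs.~\cite{Montana,LTW,ZG,Song}. Lemma~\ref{lem:search} is the prefix search of
Goldreich--Levin and Kushilevitz--Mansour~\cite{GL,KM}, which Flammia and
O'Donnell~\cite{FO} used for Pauli error rates. Chen and Yu~\cite{CY} locate large
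off-diagonal entries through positivity, as we do. Logarithms of full process
matrices are standard in few-qubit tomography~\cite{Wolf,Onorati}. For local
generators, fixed-time data have been inverted iteratively~\cite{HKT,LTW,Song},
with rounding of small entries in Ref.~\cite{LTW}. Our contribution is the
reduction of the nonlocal problem to entrywise channel learning, through the
dimension-free logarithm of Lemma~\ref{lem:log}.

\section{Overview of Results}

A \emph{query} prepares a product of single-qubit Pauli eigenstates, applies
$e^{t\cL}$ once, and measures each qubit in a Pauli basis. There are no ancillas.
The Hamiltonian and dissipator \emph{structures} are $\cS_H=\{P:h_P\ne0\}$ and
$\cS_D=\{P:a_{PP}\ne0\}$. Where they are to be found exactly, $\eta\le1$ denotes
a known lower bound on the moduli of the nonzero coefficients. The notation $\tO$
hides polylogarithmic factors in $n$, $M$, and the inverse accuracy and failure
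probability.

\begin{problem}[Ansatz-free Lindbladian learning]\label{prob}
At most $M$ of the coefficients in Eq.~\eqref{eq:L} are nonzero, and each has
modulus at most $1$. Given $M$ and $\varepsilon,\delta\in(0,1)$, estimate all
coefficients to within $\varepsilon$ with probability at least $1-\delta$. The
output is a list, and unlisted coefficients are estimated as zero.
\end{problem}

\begin{result}[Structure and coefficient learning; Theorem~\ref{thm:main}]
Problem~\ref{prob} can be solved with $\tO(M^4/\varepsilon^4)$ queries, all at
time $1/(10M)$, and $\tO(nM^6/\varepsilon^6)$ classical operations. Taking
$\varepsilon=\eta/3$ identifies $\cS_H$ and $\cS_D$ exactly.
\end{result}

This implies the main, end-to-end theorem of Ref.~\cite{IRG}. Its complete proof
is in Sections~\ref{sec:structure} and~\ref{sec:coeff}.

Ref.~\cite{IRG} also bounds the cost of two partial tasks and proves a lower
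bound. Short separate arguments recover these as well. Call a nonzero summand of
Eq.~\eqref{eq:L} a \emph{term}. Its support is $\supp P$ or
$\supp P\cup\supp Q$, respectively. Let $\dg\ge1$ be a known bound on the number
of other terms that overlap any one term, and put
$\Gamma=\min\{(\dg+1)(\dg+2),M\}$.

\begin{result}[Partial tasks; Theorem~\ref{thm:stages}]
The set $\cS_D$ alone can be found with $\tO(M^2/\eta^2)$ queries. Once structure
learning has supplied $\widehat M$ candidate coefficients, they can be estimated
with $\tO(\widehat M\Gamma^2/\varepsilon^2)$ queries at times
$\widetilde\Theta(1/\Gamma)$.
\end{result}

\begin{result}[Time resolution; Theorem~\ref{thm:lower}]
If every evolution lasts at least $t_0$, then finding $\cS_D$ can require
$\Omega(e^{Mt_0/8})$ queries.
\end{result}

The guarantees compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
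\hline
 & Ref.~\cite{IRG} & This paper\\
\hline
End-to-end queries & $\tO(M^5/\varepsilon^4)$, $\varepsilon=\eta/2$
   & $\tO(M^4/\varepsilon^4)$, any $\varepsilon$\\
Shortest evolution time & $\widetilde\Theta(1/M)$ & $1/(10M)$\\
Found with $\tO(M^4/\eta^4)$ queries & $\cS_D$ and a superset of $\cS_H$
   & $\cS_D$ and $\cS_H$\\
Classical cost of finding them & $\tO(nM^6/\eta^6)$ & $\tO(nM^6/\eta^6)$\\
Queries for $\cS_D$ alone & $\tO(M^2/\eta^2)$ & $\tO(M^2/\eta^2)$\\
Queries given the candidates & $\tO(\widehat M\dg\Gamma^2/\varepsilon^2)$
   & $\tO(\widehat M\Gamma^2/\varepsilon^2)$\\
\hline
\end{tabular}
\end{center}

\section{Structure learning}\label{sec:structure}

In this section we find and estimate the large entries of an arbitrary channel.
Every superoperator has a unique expansion, its $\chi$-matrix, and we measure it
in two entrywise norms:
\[
 \Phi(\rho)=\sum_{P,Q\in\cP_n}\Phi_{P,Q}\,P\rho Q,\qquad
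 |\Phi|_1=\sum_{P,Q}|\Phi_{P,Q}|,\qquad
 |\Phi|_\infty=\max_{P,Q}|\Phi_{P,Q}|.
\]
For a channel $\cE$, expanding the Kraus operators in Pauli strings shows that
this matrix is positive semidefinite with trace one. Hence $\mu(P)=\cE_{P,P}$ is
a probability distribution, and
\begin{equation}\label{eq:psd}
 |\cE_{P,Q}|^2\le\mu(P)\mu(Q).
\end{equation}
Our only statistical tool is Hoeffding's inequality~\cite{Hoeffding}: the average
of $N$ independent copies of a complex random variable of modulus at most $1$ is
within $\beta$ of its mean, except with probability at most $4e^{-N\beta^2/4}$.

Write $P_j$ for the $j$th letter of $P$. For $T\subseteq[n]$, let $P_T$ be $P$
with the letters outside $T$ replaced by $I$. All our queries are of the following
form, which we call a \emph{$(P,Q)$-probe}.
\begin{enumerate}
\item Draw $O\in\cP_n$ uniformly at random.
\item Each $P_jO_jQ_j$ is a phase times $I$, $X$, $Y$, or $Z$. Prepare qubit $j$
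in an independent, uniformly random vector of its eigenbasis, using the $Z$ basis
for a multiple of $I$. Let $\lambda_j\in\{\pm1,\pm i\}$ be the corresponding
eigenvalue of $P_jO_jQ_j$.
\item Apply $\cE$ and measure each $O_j$, with outcome $m_j=\pm1$. Set $m_j=1$ if
$O_j=I$.
\end{enumerate}

\begin{lemma}[Probe identity]\label{lem:probe}
For every $T\subseteq[n]$, the phase $\xi_T=\prod_{j\in T}\lambda_jm_j$ satisfies
\begin{equation}\label{eq:probe}
 \E\,\xi_T=\E_O\,2^{-n}\tr\bigl[O_T\,\cE(P_TO_TQ_T)\bigr]
 =\sum_{V\in\cP_n:\ V_T=I}\cE_{P_TV,\,Q_TV}.
\end{equation}
In particular, $\E\,\xi_{[n]}=\cE_{P,Q}$.
\end{lemma}

\begin{proof}
Given $O$, the input state $\psi_j$ of qubit $j$ satisfies
$\E[\lambda_j\psi_j]=P_jO_jQ_j/2$ and $\E[\psi_j]=I/2$. This gives the first
equality. For the second, the entry $\cE_{R,S}$ is multiplied by
$\E_O\,2^{-n}\tr[O_TRP_TO_TQ_TS]$, which is a product over the qubits. Since
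$\E[O_jAO_j]=\tr(A)I/2$ for any $2\times2$ matrix $A$, a qubit $j\in T$
contributes
\[
 \tfrac14\tr(R_jP_j)\tr(Q_jS_j)=\delta_{R_j,P_j}\,\delta_{S_j,Q_j}.
\]
A qubit $j\notin T$ contributes $\tfrac12\tr(R_jS_j)=\delta_{R_j,S_j}$.
\end{proof}

A $(P,P)$-probe is the same experiment for every $P$, because $P_jO_jP_j=\pm O_j$
and $P$ affects only the signs of the $\lambda_j$. Take $T=[k]$ in
Eq.~\eqref{eq:probe}. A single such \emph{diagonal probe} then provides, for every
prefix $p=P_1\cdots P_k$ at once, a sign $\xi(p)$ with
\begin{equation}\label{eq:prefix}
 \E\,\xi(p)=\mu(p).
\end{equation}
Here and below, the probability of a prefix is the total probability of the words
that begin with it.

\begin{lemma}[Prefix search]\label{lem:search}
Let $w$ be a distribution on words of length $n$ over at most $16$ letters, and
let $0<\theta\le1$. Suppose each prefix $u$ has an estimate $\widehat w(u)$ that
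is within $\theta/3$ of $w(u)$, except with probability at most
$\theta\delta/(48n)$. The estimates may be dependent. Starting from the empty
word, extend each kept prefix by every letter, and keep the extensions with
$\widehat w\ge2\theta/3$. With probability at least $1-\delta$, this search
inspects at most $48n/\theta$ prefixes, and returns every word with $w\ge\theta$
and only words with $w\ge\theta/3$.
\end{lemma}

\begin{proof}
At most $3/\theta$ prefixes of each length have $w\ge\theta/3$. Their one-letter
extensions form a nonrandom set of size at most $48n/\theta$. With probability at
least $1-\delta$, all estimates on this set are accurate. By induction on the
length, the search then stays inside the set and keeps only prefixes with
$w\ge\theta/3$. Every prefix of a word with $w\ge\theta$ also has $w\ge\theta$,
and so is kept.
\end{proof}

\begin{corollary}[Entrywise channel learning]\label{cor:channel}
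Let $\cE$ be any channel and $\gamma,\delta\in(0,1)$. With
$\cO\bigl(\gamma^{-4}\log\frac{2n}{\gamma\delta}\bigr)$ probes and
$\tO(n\gamma^{-6})$ classical operations one obtains, with probability at least
$1-\delta$, a superoperator $\widehat\cE$ that has at most $3/\gamma^2$ nonzero
entries and satisfies $|\widehat\cE-\cE|_\infty\le\gamma$.
\end{corollary}

\begin{proof}
Read a pair $(P,Q)$ as a word with letters $(P_j,Q_j)$, and let
$w(P,Q)=\mu(P)\mu(Q)$. By Eq.~\eqref{eq:prefix}, two independent diagonal probes
give a sign $\xi(p)\xi'(q)$ with mean $w(p,q)$ for every prefix $(p,q)$. Averages
over $N=\cO\bigl(\gamma^{-4}\log\frac{2n}{\gamma\delta}\bigr)$ repetitions
satisfy the hypothesis of Lemma~\ref{lem:search} with $\theta=\gamma^2$ and
failure probability $\delta/2$. Extending a prefix updates $N$ running products,
so the search costs $\cO(nN/\gamma^2)$ operations.

The search returns at most $3/\gamma^2$ pairs. For every other pair,
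Eq.~\eqref{eq:psd} gives $|\cE_{P,Q}|<\gamma$, and we set
$\widehat\cE_{P,Q}=0$. For a returned pair, let $\widehat\cE_{P,Q}$ be the average
of $\xi_{[n]}$ over $\cO\bigl(\gamma^{-2}\log\frac2{\gamma\delta}\bigr)$ fresh
$(P,Q)$-probes. These averages are all accurate to $\gamma$, except with
probability at most $\delta/2$.
\end{proof}

\section{Coefficient learning}\label{sec:coeff}

It remains to pass from the channel to its generator. Composing a superoperator,
on either side, with a map $\rho\mapsto P\rho Q$ only permutes its entries and
multiplies them by phases. The triangle inequality therefore gives
\begin{equation}\label{eq:young}
 |\Phi\Psi|_s\le|\Phi|_1|\Psi|_s
 \quad\text{and}\quad
 |\Psi\Phi|_s\le|\Phi|_1|\Psi|_s,\qquad s\in\{1,\infty\}.
\end{equation}
We evaluate the logarithmic series by Horner's rule, deleting small entries as we
go. Let $\cut(\Phi)$ be $\Phi$ with every entry of modulus at most $2\gamma$ set
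to zero.

\begin{lemma}[Entrywise logarithm]\label{lem:log}
Let $|A|_1\le1/5$ and $|\widehat\cE-e^A|_\infty\le\gamma$, where $0<\gamma<1$. Put
$r=\lceil\log_2(1/\gamma)\rceil$ and
\begin{equation}\label{eq:horner}
 B=\cut(\widehat\cE-\id),\qquad G_r=0,\qquad
 G_{k-1}=\cut\bigl(B(\id/k-G_k)\bigr)\quad(k=r,\dots,1).
\end{equation}
Then $|G_0-A|_\infty\le13\gamma$. If $\widehat\cE$ has $\cO(\gamma^{-2})$ nonzero
entries, computing $G_0$ takes $\tO(n\gamma^{-2})$ operations.
\end{lemma}

\begin{proof}
Let $D=e^A-\id$. By Eq.~\eqref{eq:young}, $|D|_1\le e^{1/5}-1<1/4$. A nonzero
entry of $B$ has modulus above $2\gamma$ and is within $\gamma$ of the matching
entry of $D$, so its modulus is at most twice that of the entry of $D$. Thus
\[
 |B|_1\le\tfrac12,\qquad |B-D|_\infty\le3\gamma.
\]
The exact counterparts of the $G_k$ are $F_k=\sum_{l\ge1}(-1)^{l-1}D^l/(k+l)$.
They satisfy $|F_k|_1\le1/3$ and $F_{k-1}=D(\id/k-F_k)$. Moreover
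$F_0=\log(\id+D)=A$, since the composed power series converges absolutely when
$e^{|A|_1}-1<1$. For $k\ge1$,
\[
 B(\id/k-G_k)-F_{k-1}=(B-D)(\id/k-F_k)+B(F_k-G_k).
\]
A cut changes each entry by at most $2\gamma$. By Eq.~\eqref{eq:young}, the errors
$e_k=|G_k-F_k|_\infty$ therefore obey
\[
 e_{k-1}\le2\gamma+3\gamma\cdot\tfrac43+\tfrac12e_k=6\gamma+\tfrac12e_k.
\]
Since $e_r\le1/3$, we get $e_0\le12\gamma+2^{-r}\le13\gamma$.

For the cost, $|G_{k-1}|_1\le\frac12(1+|G_k|_1)$ gives $|G_k|_1\le1$ for all $k$.
So $B$ and each $G_k$ have at most $1/(2\gamma)$ nonzero entries, and each of the
$r$ steps forms and sorts $\cO(\gamma^{-2})$ products of Pauli strings.
\end{proof}

The coefficients of Eq.~\eqref{eq:L} can be read from the entries of $\cL$. Since
$a$ is Hermitian, so is the operator $\sum_{P,Q}a_{PQ}QP$. Write it as
$\sum_Pb_PP$ with real $b_P$. For $P\ne I$ we then have
$\cL_{P,I}=-ih_P-b_P/2$, and hence
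\begin{equation}\label{eq:read}
 h_P=-\operatorname{Im}\cL_{P,I},\qquad a_{PQ}=\cL_{P,Q}\qquad(P,Q\ne I).
\end{equation}

\begin{algorithm}[Lindbladian learning]\label{alg}
Set $\tau=1/(10M)$ and $\gamma=\varepsilon\tau/13$.
\begin{enumerate}
\item Estimate the channel $e^{\tau\cL}$ to entrywise accuracy $\gamma$ by
Corollary~\ref{cor:channel}.
\item Compute $G_0$ by Eq.~\eqref{eq:horner}.
\item Read $\widehat h$ and $\widehat a$ from $G_0/\tau$ by Eq.~\eqref{eq:read}.
\end{enumerate}
Abort if a step exceeds its stated cost. This happens only on the failure event
of step 1.
\end{algorithm}

\begin{theorem}[Ansatz-free Lindbladian learning]\label{thm:main}
In the setting of Problem~\ref{prob}, Algorithm~\ref{alg} has the following
guarantees.
\begin{enumerate}
\item \emph{(Accuracy.)} With probability at least $1-\delta$, we have
$|\widehat h_P-h_P|\le\varepsilon$ and
$|\widehat a_{PQ}-a_{PQ}|\le\varepsilon$ for all $P,Q\ne I$.
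\item \emph{(Structure.)} On that event, if $\varepsilon<\eta/2$, the nonzero
coefficients are exactly those whose estimates exceed $\eta/2$ in modulus.
\item \emph{(Number of experiments.)} It makes
$\cO\bigl(M^4\varepsilon^{-4}\log\frac{2nM}{\varepsilon\delta}\bigr)$ queries.
\item \emph{(Evolution time.)} Every query lasts $1/(10M)$, for a total of
$\tO(M^3/\varepsilon^4)$.
\item \emph{(Classical overhead.)} It uses $\tO(nM^6/\varepsilon^6)$ operations.
\end{enumerate}
\end{theorem}

\begin{proof}
Each term contributes at most $2$ to $|\cL|_1$, so $A=\tau\cL$ has
$|A|_1\le1/5$. By Corollary~\ref{cor:channel} and Lemma~\ref{lem:log},
\[
 |G_0/\tau-\cL|_\infty\le13\gamma/\tau=\varepsilon
\]
with probability at least $1-\delta$. Equation~\eqref{eq:read} gives item 1, and
item 2 follows. The costs are those of Corollary~\ref{cor:channel} and
Lemma~\ref{lem:log} at $\gamma=\varepsilon/(130M)$.
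\end{proof}

\begin{remark}[Weak terms]
Sparsity entered only through $\sum_P|h_P|+\sum_{P,Q}|a_{PQ}|\le M$. The theorem
holds under this weaker assumption, so a tail of weak terms does not bias the
estimates.
\end{remark}

\section{Optimality of time resolution}

As in Ref.~\cite{IRG}, we take rapidly mixing Pauli noise and delete one term.
Choosing depolarizing noise on a small block of qubits lets us compute the
difference between the two channels exactly.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $3\le M\le4^n-1$. There are two purely dissipative Lindbladians, with
different sets $\cS_D$ and at most $M$ nonzero coefficients, all equal to $1$,
with the following property. Any protocol that distinguishes them with success
probability $2/3$, using only evolutions of duration at least $t_0$, needs at
least $\frac23e^{Mt_0/8}$ evolutions. The protocol may be adaptive and may use
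arbitrary states, measurements, and quantum memory.
\end{theorem}

\begin{proof}
Let $d=4^\ell$ be the largest power of $4$ with $d\le M+1$, so that
$d-2\ge d/2>M/8$. Let $\Delta(\rho)$ be the average of $P\rho P$ over the $d$
strings supported on the first $\ell$ qubits. Fix one such string $S\ne I$ and put
\[
 \mathcal N(\rho)=\rho-S\rho S,\qquad
 \cL_0=d(\Delta-\id),\qquad \cL_1=\cL_0+\mathcal N.
\]
Then $\cL_0$ has $a_{PP}=1$ on $d-1$ strings, and $\cL_1$ omits $S$. From
$\Delta\mathcal N=\mathcal N\Delta=0$ and $\mathcal N^2=2\mathcal N$ we obtain
\[
 e^{t\cL_1}-e^{t\cL_0}=\tfrac12e^{-dt}(e^{2t}-1)\,\mathcal N.
\]
For $t\ge t_0$, this has diamond norm at most $e^{-(d-2)t}\le e^{-Mt_0/8}$.
Exchanging $m$ evolutions one at a time thus changes the final state by at most
$me^{-Mt_0/8}$ in trace norm. Success probability $2/3$ requires a change of at
least $2/3$.
\end{proof}

The lower bound of Ref.~\cite{IRG} concerns $M=3^\kappa\binom n\kappa$ for fixed
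$\kappa\ge2$, with a time threshold that exceeds $n^2/(\kappa M)$. There
Theorem~\ref{thm:lower} gives $\frac23e^{n^2/(8\kappa)}$, which for large $n$
exceeds their bound $3\cdot2^{n-2}$. Their examples have the additional feature of
constant Pauli weight, whereas ours have weight $\cO(\log M)$.

\section{Conclusion and Outlook}

Ansatz-free Lindbladian learning follows from two facts. Product experiments can
estimate any channel entry by entry, and the logarithm near the identity preserves
entrywise accuracy. The resulting protocol needs one calibrated evolution time.

With Clifford operations, $\tO(M^2/\varepsilon^2)$ experiments
suffice~\cite{CY}. We do not know how closely product experiments can approach
this count. We have also assumed ideal preparations and measurements, and have not
revisited the discussions of readout noise and optional shadow parallelization in
Ref.~\cite{IRG}.

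\appendix

\section{Derivative estimation}

The appendices prove Result 2 and are not needed for Theorem~\ref{thm:main}. Both
partial tasks follow by differentiating Eq.~\eqref{eq:probe} at $t=0$. As in
Refs.~\cite{SF,Gu,IRG} we interpolate, and we bound derivatives by the counting
argument of Refs.~\cite{HKT,IRG}. Our nodes are perfect squares, which amounts to
the classical central-difference formula for $u\mapsto f(u^2)$.

\begin{lemma}[Initial slope of a probe]\label{lem:slope}
Let $K\ge1$. Suppose that $T\subseteq[n]$, and likewise the support of each term,
meets the supports of at most $K$ terms. Let $f(t)$ be the mean of $\xi_T$ in a
$(P,Q)$-probe of $e^{t\cL}$. For $\varepsilon,\delta\in(0,1)$, put
$r=\lceil\log_2(4K/\varepsilon)\rceil$. Then
\[
 f'(0)=\sum_{V:\ V_T=I}\cL_{P_TV,\,Q_TV}
\]
can be estimated to within $\varepsilon$, with failure probability at most
$\delta$, from $\cO(K^2\varepsilon^{-2}r^5\log(r/\delta))$ probes at the times
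$t_j=j^2/(4Kr^2)$, $j=1,\dots,r$.
\end{lemma}

\begin{proof}
\emph{Smoothness.} Expand $(\cL^\dagger)^k(O_T)$ over sequences of $k$ terms. A
term at most doubles the operator norm, and it annihilates operators supported
away from it. In a nonvanishing sequence, the $l$th term must therefore meet $T$
or one of the $l-1$ earlier terms, which leaves at most $lK$ choices. The operator
$e^{t\cL}(2^{-n}P_TO_TQ_T)$ is an average of states multiplied by phases, so its
trace norm is at most $1$. Equation~\eqref{eq:probe} now gives
$|f^{(k)}(t)|\le(2K)^kk!$ for all $t\ge0$.

\emph{Bias.} Let $g$ be the polynomial of degree at most $r$ that agrees with $f$
at $0,t_1,\dots,t_r$. The Lagrange remainder formula, applied to
$\operatorname{Re}(e^{i\phi}f)$ for each phase $\phi$, gives
$|f(t)-g(t)|\le(2K)^{r+1}\,t\prod_j|t-t_j|$ for $t\ge0$. Divide by $t$ and let
$t\to0$. Since $t_j\le1/(4K)$, we get
$|f'(0)-g'(0)|\le2K\cdot2^{-r}\le\varepsilon/2$.

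\emph{Noise.} Lagrange interpolation of the polynomial $(g(t)-g(0))/t$ at
$t_1,\dots,t_r$ gives
\[
 g'(0)=\sum_{j=1}^rc_j\,\frac{f(t_j)-f(0)}{t_j},\qquad
 |c_j|=\prod_{\substack{1\le l\le r\\ l\ne j}}\frac{l^2}{|l^2-j^2|}
 =\frac{2\,(r!)^2}{(r-j)!\,(r+j)!}\le2.
\]
The value $f(0)$ is known: it is $1$ if $P_T=Q_T=I$ and $0$ otherwise. Since
$\sum_j|c_j|/t_j\le8Kr^2\cdot\pi^2/6\le14Kr^2$, it suffices to estimate each
$f(t_j)$ to within $\varepsilon/(28Kr^2)$. Hoeffding's inequality gives the stated
number of probes.
\end{proof}

\section{Guarantees for the partial tasks}

\begin{theorem}\label{thm:stages}
In the setting of Problem~\ref{prob}, each of the following tasks can be done with
probability at least $1-\delta$.
\begin{enumerate}
\item \emph{(Dissipator structure.)} The set $\cS_D$ can be found with
$\tO(M^2/\eta^2)$ queries at times $\widetilde\Theta(1/M)$, total evolution time
$\tO(M/\eta^2)$, and $\tO(nM^3/\eta^3)$ classical operations.
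\item \emph{(Coefficients from candidates.)} Suppose we are given $\dg$, $\cS_D$,
and a set $\widehat\cS_H\supseteq\cS_H$ of nonidentity strings $P$, each of which
lies in $\cS_H\cup\cS_D$ or has $(\cL^2)_{P,P}\ne0$. Put
$\widehat M=|\widehat\cS_H|+|\cS_D|^2$. All $\widehat M$ candidate coefficients
can be estimated to within $\varepsilon$ with
$\tO(\widehat M\Gamma^2/\varepsilon^2)$ queries and total evolution time
$\tO(\widehat M\Gamma/\varepsilon^2)$. The times are at most $1/(4\Gamma)$ and are
positive integer multiples of a step of size
$\Omega\bigl(1/(\Gamma\log^2(4\Gamma/\varepsilon))\bigr)$. The classical cost is
$\tO\bigl(n\widehat M(|\cS_D|+\Gamma^2/\varepsilon^2)\bigr)$.
\end{enumerate}
\end{theorem}

The hypothesis of item 2 covers both the exact structures of
Theorem~\ref{thm:main} and the candidate sets allowed in Ref.~\cite{IRG}.

\begin{proof}
\emph{Dissipator structure.} We have $\cL_{I,I}=-\sum_Pa_{PP}\ge-M$. So
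$w(P)=(\id+\cL/M)_{P,P}$ is a probability distribution, with $w(P)=a_{PP}/M$ for
$P\ne I$. By Eq.~\eqref{eq:probe}, a prefix $p$ has probability $f(0)+f'(0)/M$,
where $f(t)$ is the mean of $\xi(p)$ for the channel $e^{t\cL}$. Put
$\theta=\eta/M$, and apply Lemma~\ref{lem:slope} with $K=M$, accuracy $\eta/3$,
and failure probability $\theta\delta/(48n)$. The same $\tO(M^2/\eta^2)$ diagonal
probes serve all prefixes. Lemma~\ref{lem:search} then inspects $\cO(nM/\eta)$
prefixes and returns $\cS_D$, possibly together with $I$, which we discard.

\emph{Coefficients from candidates.} By Eq.~\eqref{eq:read}, it suffices to
estimate $\cL_{P,Q}$ for $(P,Q)$ in $\widehat\cS_H\times\{I\}$ or in $\cS_D^2$. In
each case, $\supp P\cup\supp Q$ is covered by the supports of at most two terms.
For $P,Q\in\cS_D$, take the terms $a_{PP}$ and $a_{QQ}$. For $Q=I$ and
$P\in\cS_H\cup\cS_D$, one term suffices. Otherwise, take two terms whose
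composition contributes to $(\cL^2)_{P,P}$.

We use a simple form of the support enlargement of Refs.~\cite{Montana,IRG}. Fix a
qubit $j\in\supp P$. Let $T$ be the union of $\supp P$, $\supp Q$, and the
supports of all strings in $\cS_D$ that act on $j$. Suppose $V\ne I$ is supported
outside $T$. Then $PV$ acts on $j$ but is not supported in $T$, so
$PV\notin\cS_D$. Since $PV,QV\ne I$ and $a\succeq0$, it follows that
$\cL_{PV,QV}=a_{PV,QV}=0$. The slope in Lemma~\ref{lem:slope} is therefore exactly
$\cL_{P,Q}$.

At most $\dg+1$ terms act on $j$, and one of the covering terms is among them. So
$T$ is covered by the supports of at most $\dg+2$ terms, each of which meets at
most $\dg+1$ terms. Lemma~\ref{lem:slope} thus applies with $K=\Gamma$. Use it for
each target with failure probability $\delta/\widehat M$. Forming $T$ costs
$\cO(n(|\cS_D|+1))$ operations per target, and processing a probe costs $\cO(n)$.
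This gives all the stated bounds.
\end{proof}

\end{document}
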